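# Choosing the Best Algebra for a Clifford Network with Three Hidden Neurons Is Undecidable

Claude

*Autonomous unpublished manuscript*

The same feed-forward architecture can be trained over any Clifford algebra, and one would like to know which algebra fits given data best. This paper shows that no algorithm can answer that question. The networks are fully connected, with one hidden layer, activation $x/(1+|x|)$, linear outputs and unrestricted weights. The error is the sum of squares on real data with arbitrarily many inputs and outputs. Already for three hidden neurons, the least error over all Clifford algebras cannot be computed to within an additive constant, and there is no computable bound on the size of a nearly optimal algebra. The proof is a reduction from MIP\* = RE. The same construction shows that a Clifford algebra does at least as well as a given simple one, at every width and on all real data, exactly when it contains it.

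## 1 Introduction

Pearson (2003) derives back-propagation for networks over an arbitrary Clifford algebra $\mathcal R_{p,q}$ and studies their approximating power. He also tabulates the algebras, which begin with the real numbers, the complex numbers and the quaternions and repeat their pattern with period eight. Density theorems do not help in choosing from this table, because they let the number of neurons grow. Here the number of neurons is fixed and the algebra varies.

For a single algebra, the least training error with Pearson's activation function can be computed exactly. These errors converge as $p+q\to\infty$, to a limit that does not depend on the signatures used. It might therefore seem enough to try larger and larger algebras.

The main result (Theorem 3) is that, for any fixed number $K\ge3$ of hidden neurons, there is no effective rule for stopping this search. From a Turing machine we compute rational training data and a number $t$. If the machine halts, every sufficiently large Clifford algebra reaches error below $t$. If it does not, no Clifford algebra reaches error $t+1$. With one hidden neuron, or with one output, the limit is computable (Proposition 2). Two hidden neurons with several outputs remain open.

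The main tool (Theorem 1) shows that training error can simulate a class of quadratic optimisation problems over projections, uniformly over all algebras and with no bound on the weights. It also gives the comparison of algebras stated above (Theorem 5).

## 2 Clifford Algebras and Networks

This section fixes the model, relates networks over different algebras, and writes the error in terms of a projection.

### 2.1 The Algebras

The algebra $\mathcal R_{p,q}$ has $p+q$ anticommuting generators $e_i$, of which $p$ square to $1$ and $q$ to $-1$. Their ordered products $e_I$ form a basis, and $|\cdot|$ is the norm for which this basis is orthonormal. Let $\tau$ be the scalar part and put $e_I^*=e_I^{-1}$. Then $|a|^2=\tau(a^*a)$.

Write $\mathcal R(n)$ for the real $n\times n$ matrices, with $*$ the transpose, $\tau$ the normalised trace, and the same formula for the norm. Left multiplication embeds $\mathcal R_{p,q}$ in $\mathcal R(2^{p+q})$, preserving $*$ and $\tau$. Below, an *algebra* is a Clifford algebra or some $\mathcal R(n)$, and embeddings are unital.

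Each $\mathcal R_{p,q}$ consists of one or two copies of the $2^r\times2^r$ matrices over $\mathbb R$, $\mathbb C$ or $\mathbb H$, and $\mathcal R_{s,s}\cong\mathcal R(2^s)$ (Porteous 1995). It is *simple* if there is one copy. Counting dimensions shows that $\mathcal R(2^s)$ embeds in $\mathcal R_{p,q}$ whenever $p+q\ge2s+3$.

**Lemma 1** *If a simple Clifford algebra embeds in an algebra $\mathcal A$, then it embeds isometrically.*

**Proof:** Given an embedding $\iota$, put $\rho=\sum_I\iota(e_I)^*\iota(e_I)$. Then $\iota(e_I)^*\rho\,\iota(e_I)=\rho$. So $\rho^{1/2}\iota(\cdot)\rho^{-1/2}$ sends each $e_I$ to an orthogonal element and preserves $*$.

Let $I\ne\emptyset$. If $e_I$ anticommutes with a generator, its image has trace zero. Otherwise $e_I$ is central, and simplicity forces $e_I^2=-1$. Its image is then skew and again has trace zero. Thus $\tau$ is preserved too. ∎

### 2.2 The Networks

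A *training set* $\mathcal T$ consists of a finite set $X\subset\mathbb Q^N$ and targets $y_1,\dots,y_m\in\mathbb Q^X$. Real numbers are regarded as scalars in each algebra. Following Pearson (2003, equation 15), a network over $\mathcal A$ with $K$ hidden neurons computes

$$\Phi_k(x)=\sum_{j=1}^K\alpha_{kj}\,f\Big(\sum_{i=1}^Nw_{ij}x_i+\theta_j\Big),\qquad f(a)=\frac a{1+|a|},$$

with all parameters in $\mathcal A$. In the complex case this activation is due to Georgiou & Koutsougeras (1992). The error is

$$E=\frac12\sum_{x\in X}\sum_{k=1}^m|\Phi_k(x)-y_k(x)|^2 .$$

**Definition 1** *$E_{\mathcal A}(K,\mathcal T)$ is the infimum of $E$ over all parameters. We write $E_{p,q}$ when $\mathcal A=\mathcal R_{p,q}$, and put $E_\infty=\inf_{p,q}E_{p,q}$.*

We use standard facts of real algebraic geometry: Tarski's decision procedure, curve selection, semialgebraic choice and Puiseux expansion (Bochnak, Coste & Roy 1998). Computations are carried out exactly, with real algebraic numbers. In particular, each $E_{p,q}(K,\mathcal T)$ can be computed.

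Let $\mathcal Q$ be the set of non-negative polynomials on $\mathbb R^N$ of degree at most two. A *relaxed neuron* is a function $w(x)/(1+\sqrt{Q(x)})$, with $w:\mathbb R^N\to\mathcal A$ affine and $Q\in\mathcal Q$. An ordinary neuron has $Q=|w|^2$.

**Lemma 2** *If a network of $K$ relaxed neurons over some algebra has error $e$, then $\limsup_{p+q\to\infty}E_{p,q}\le e$. In particular, $E_{p,q}\to E_\infty$ as $p+q\to\infty$.*

**Proof:** We may take the algebra to be $\mathcal R(n)$. In each neuron replace $Q$ by $Q_\eta=Q+\eta^2|w|^2$. The new error $e_\eta$ tends to $e$ as $\eta\to0$.

For large $\nu=2^s$ put $k=\lfloor(\nu-N-1)/n\rfloor$ and $\rho=kn/\nu$. Write $Q_\eta-\rho\eta^2|w|^2=\sum_{i=0}^N\ell_i^2$ with $\ell_i$ real and affine. Using $k$ copies of $w$, define

$$\tilde w=\operatorname{diag}(\eta w,\dots,\eta w,\sqrt\nu\,\ell_0,\dots,\sqrt\nu\,\ell_N,0,\dots,0).$$

Then $|\tilde w|^2=Q_\eta$ in $\mathcal R(\nu)$. Replace each output weight $\alpha$ by $\eta^{-1}\operatorname{diag}(\alpha,\dots,\alpha,0,\dots,0)$. This gives an ordinary network with error $\rho e_\eta+\frac12(1-\rho)\sum_l|y_l|^2$. By Lemma 1 it transfers to every $\mathcal R_{p,q}$ with $p+q\ge2s+3$. Let $s\to\infty$ and then $\eta\to0$. ∎

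### 2.3 Projections

Let $\mathcal E$ be a finite-dimensional Euclidean space. For operators on $\mathbb R^n\otimes\mathcal E$ put $\operatorname{tr}=\operatorname{Tr}/\dim\mathcal E$ and $\|T\|_2^2=\operatorname{tr}(T^{\mathsf T}T)$. The operator norm is $\|T\|$. A real matrix $M$ acts as $M\otimes1$.

Projections are orthogonal, and $\Pi_W$ is the projection onto $W$. Any two projections satisfy $|\operatorname{tr}P-\operatorname{tr}P'|\le\|P-P'\|_2^2$. For an invertible real matrix $S$, let $S[P]$ be the projection onto $S(\operatorname{ran}P)$. Then

$$\|S[P]-S[P']\|_2\le\|S\|\,\|S^{-1}\|\,\|P-P'\|_2. \tag{1}$$

Indeed, for $R=S[P]$ and $R'=S[P']$ we have $(1-R')R=(1-R')S(1-P')PS^{-1}R$. Now apply the identity $\|R-R'\|_2^2=\|(1-R')R\|_2^2+\|(1-R)R'\|_2^2$ to both pairs.

Take $\mathcal E=\mathcal A$. The values of hidden neuron $j$ on $X$ form a vector $h_j\in\mathcal A^X=\mathbb R^X\otimes\mathcal A$. Let $\Pi$ be the projection onto the left submodule $U=\sum_j\mathcal Ah_j$, and put $Y=\sum_ky_ky_k^{\mathsf T}$. With the best output weights,

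$$2E=\operatorname{tr}\big(Y(1-\Pi)\big). \tag{2}$$

To see this, note that $\Pi$ commutes with left multiplication, because $\mathcal A$ is closed under $*$. The standard orthonormal basis $(b_i)$ of $\mathcal A$ satisfies $\sum b_i^*b_i=\dim\mathcal A$. Hence

$$\operatorname{Tr}\big(yy^{\mathsf T}(1-\Pi)\big)=\sum_i|b_i(1-\Pi)(y\otimes1)|^2=\dim\mathcal A\cdot\operatorname{dist}(y\otimes1,U)^2 .$$

Summing over the targets gives (2).

## 3 Simulating Projection Problems

We first define the problems to be simulated and make them linear. We then construct data that force the hidden neurons towards prescribed subspaces. The difficulty is that nearly equal neurons with large output weights can cancel and produce new functions.

### 3.1 Costs

**Definition 2** *A cost of type $(K,d)$ is a function of projections $P_1,\dots,P_K$ on $\mathbb R^d\otimes\mathcal E$ of the form*

$$\phi(P)=\sum_j\operatorname{tr}(A_jP_j)+\sum_{j<k}\Big(\|P_jT_{jk}P_k\|_2^2-\|P_jT'_{jk}P_k\|_2^2\Big).$$

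*The coefficients are real algebraic $d\times d$ matrices independent of $\mathcal E$, with $A_j$ symmetric. We write $P=\operatorname{diag}(P_1,\dots,P_K)$, so that $\operatorname{tr}P=\sum_j\operatorname{tr}P_j$.*

**Lemma 3** *From a cost $\phi$ and $\eta>0$ one can compute a symmetric matrix $H$, a positive definite matrix $S_0$ and $\rho>0$ with the following property. Every symmetric $S$ with $\|S-S_0\|\le\rho$ is positive definite and satisfies*

$$|\operatorname{tr}(H\,S[P])-\phi(P)|\le\eta$$

*for all $\mathcal E$ and all block diagonal projections $P$.*

**Proof:** Let $A=\operatorname{diag}(A_j)$. Let $B,C$ be symmetric with zero diagonal blocks and with $B_{jk}=T_{jk}+T'_{jk}$, $C_{jk}=\frac12(T_{jk}-T'_{jk})$ for $j<k$. Then

$$\phi(P)=\operatorname{tr}(AP)+\operatorname{tr}(CPBP),\qquad\operatorname{tr}(CP)=0.$$

Take $S_0=1+\epsilon B$ and $\rho=\epsilon^2$. For small $\epsilon$,

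$$S[P]=SP\big(1+P(S^2-1)P\big)^{-1}PS=P+\epsilon(BP+PB-2PBP)+O(\epsilon^2)$$

in operator norm, with a constant computable from $B$. For $H=A+\frac12(BC+CB)-C/(2\epsilon)$ this gives $\operatorname{tr}(H\,S[P])=\phi(P)+O(\epsilon)$. The constant is computable and independent of $\mathcal E$, since $|\operatorname{tr}T|\le Kd\|T\|$. ∎

### 3.2 Real Valued Rigidity

Fix $K$ and $d\ge2$, and put $N=Kd$. Write an input as $x=(z_1,\dots,z_K)$ with $z_i\in\mathbb R^d$, and let $r_i=|z_i|$. Assume that $X$ contains the grid

$$X_0=\{1,\dots,\Delta+1\}^N,\qquad\Delta=(2K+1)4^K .$$

No non-zero polynomial of degree at most $\Delta$ vanishes on $X_0$. Define subspaces of $\mathbb R^X$ by

$$L(Q)=\Big\{\frac{\ell}{1+\sqrt Q}:\ell\text{ affine}\Big\},\qquad V_i=\Big\{\frac{\lambda_i(z_i)}{1+r_i}:\lambda_i\text{ linear}\Big\},\qquad V=\sum_iV_i.$$

Let $\mathbb F=\mathbb R(x)$. The $r_i^2$ are distinct irreducible polynomials. So if $s_i^2=r_i^2$, the Galois group of $\mathbb F(s_1,\dots,s_K)$ over $\mathbb F$ consists of all sign changes. The element

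$$\sum_i\frac{\lambda_i}{1+s_i}=\sum_i\frac{\lambda_i(1-s_i)}{1-r_i^2} \tag{3}$$

therefore generates the field $\mathbb F(s_i:\lambda_i\ne0)$.

**Lemma 4** *Let $Q_\nu\in\mathcal Q$, and suppose that $h_\nu\in L(Q_\nu)$ converges to a non-zero $v\in V$. Then a subsequence of $Q_\nu$ converges to some $r_i^2$.*

**Proof:** Write $h_\nu=\ell_\nu/(1+\sqrt{Q_\nu})$ and $v=\sum\lambda_i/(1+r_i)$. Put $c_\nu=1+\|Q_\nu\|^{1/2}$, using any norm on the coefficients. Along a subsequence, $1/c_\nu\to\beta\ge0$ and $Q_\nu/c_\nu^2\to Q$, with $\beta$ and $Q$ not both zero. Then $\ell_\nu/c_\nu$ converges on $X$ to an affine function $\ell$, and

$$\ell=(\beta+\sqrt Q)\,v\quad\text{on }X.$$

If $Q$ is constant, absorb $\sqrt Q$ into $\beta$ and take $Q=0$. This case is excluded below.

Multiply together the $2^{K+1}$ expressions

$$\ell\prod_i(1+s_i)-(\beta+s_0)\sum_i\lambda_i\prod_{k\ne i}(1+s_k),\qquad s_0=\pm\sqrt Q,\quad s_i=\pm r_i,$$

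where $i,k$ run from $1$ to $K$. The product is a polynomial of degree at most $(K+1)2^{K+1}\le\Delta$ that vanishes on $X_0$. Hence one factor is zero in an algebraic closure of $\mathbb F$.

Since $\beta+s_0\ne0$, the corresponding element (3) lies in $\mathbb F(s_0)$. So exactly one $\lambda_i$ is non-zero, and $Q/r_i^2$ is a non-zero square in $\mathbb F$. Thus $Q=c^2r_i^2$ for a constant $c>0$, and

$$\ell(1+s_i)=(\beta\pm cs_i)\lambda_i.$$

Comparing coefficients of $1$ and $s_i$ gives $\beta=c$. Therefore $Q_\nu\to Q/\beta^2=r_i^2$. ∎

The next lemma deals with cancellation.

**Lemma 5** *Let $k\le K$, and let $Q_j^\nu\in\mathcal Q$ converge to the same $r_i^2$ for $j=1,\dots,k$. If $h_\nu\in\sum_jL(Q_j^\nu)$ converges to $v\in V$, then $v\in V_i$.*

**Proof:** Regard $v$ as a function $\sum_l\lambda_l/(1+r_l)$. By curve selection and semialgebraic choice there is a semialgebraic family

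$$F(t,x)=\sum_{j=1}^k\frac{\ell_j(t,x)}{1+\sqrt{Q_j(t,x)}},\qquad t>0,$$

with $Q_j(t,\cdot)\to r_i^2$ and $F(t,\cdot)\to v$ on $X$ as $t\to0$. After replacing $t$ by a power, all coefficients are convergent Laurent series in $t$ with at most a pole.

Let $\Omega$ be the open positive orthant. For each $x\in\Omega$ and small $t$ we have an expansion

$$F(t,x)=\sum_{a\ge a_0}t^aF_a(x),\qquad F_a\in\mathbb R[x,r_i,r_i^{-1},(1+r_i)^{-1}].$$

In the expansion of $F-v$, all coefficients with $a\le0$ vanish on $X_0$. We claim that they vanish on $\Omega$. Otherwise let $g$ be the first that does not, with index $a$. It is analytic on $\Omega$, and it is the pointwise limit of $t^{-a}(F-v)$.

Each function $t^{-a}(F-v)$ is a sum of at most $2K$ terms $\ell/(1+\sqrt Q)$ with $Q$ non-constant. Subtract this sum from a new variable $\xi$, clear denominators, and multiply over all signs of the square roots. The result is a polynomial $G_t(x,\xi)$ of degree at most $\Delta$ that vanishes on the graph of the function. It is non-zero, since its leading coefficient in $\xi$ is a product of powers of the polynomials $1-Q$.

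Normalise the coefficients of $G_t$ and take a limit along a subsequence. We obtain $G\ne0$ of degree at most $\Delta$ with $G(x,g(x))=0$ on $\Omega$. As $g$ is non-zero on a dense subset of $\Omega$, we may divide out powers of $\xi$ and assume that $G(x,0)\not\equiv0$. But $G(x,0)$ vanishes on $X_0$, a contradiction.

Thus $v=F_0\in\mathbb F(r_i)$, and (3) shows that $\lambda_l=0$ for $l\ne i$. ∎

**Lemma 6** *From $X$ and $\epsilon>0$ one can compute $\delta\in(0,1]$ with the following property. Let $Q_1,\dots,Q_K\in\mathcal Q$, and suppose that each $L(Q_j)$ contains some $h\ne0$ with $\operatorname{dist}(h,V)\le\delta|h|$. Then there is a map $c:\{1,\dots,K\}\to\{1,\dots,K\}$ such that*

$$\operatorname{dist}(h,V_i)^2\le\epsilon^2|h|^2+\delta^{-2}\operatorname{dist}(h,V)^2 \tag{4}$$

*for all $i$ and all $h\in\sum_{c(j)=i}L(Q_j)$.*

**Proof:** Suppose that there is a counterexample $(Q_j^\nu)$ for each $\delta=1/\nu$. By Lemma 4, along a subsequence $Q^\nu_j\to r_{c(j)}^2$ for some map $c$. Along a further subsequence there are a fixed $i$ and convergent unit vectors $h_\nu$ violating (4) for this $c$. Their limit lies in $V$ and has distance at least $\epsilon$ from $V_i$. This contradicts Lemma 5.

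For each $\nu$ the property is a first-order sentence over the reals, so a suitable $\nu$ can be found by search. ∎

### 3.3 Algebra Valued Rigidity

Inequality (4) compares quadratic forms. It therefore remains true, with the same constants, after tensoring with any algebra. This is the source of uniformity in what follows.

Let $J$ be the matrix whose row at $x\in X$ is

$$\Big(\frac{z_1}{1+r_1},\dots,\frac{z_K}{1+r_K}\Big). \tag{5}$$

It maps the $i$th block of $\mathbb R^{Kd}$ onto $V_i$. Assume that $J$ is injective. For a network with $K$ hidden neurons put

$$\sigma=K-\operatorname{tr}(\Pi_V\Pi)\ge0 .$$

**Proposition 1** *From $X$ and $\zeta>0$ one can compute $\sigma_0>0$ such that the following holds over every algebra $\mathcal A$. If $\sigma\le\sigma_0$, there are submodules $Z_i\subset V_i\otimes\mathcal A$ whose sum $Z$ satisfies $\|\Pi-\Pi_Z\|_2\le\zeta$.*

**Proof:** In this proof dimensions are divided by $\dim\mathcal A$. Let $\kappa$ be $\sqrt K$ times the condition number of $J$. Then $\sum|v_i|\le\kappa|\sum v_i|$ for $v_i\in V_i\otimes\mathcal A$. Take $\epsilon<1/(4\kappa)$, take $\delta$ from Lemma 6, and put $s=\epsilon^2\delta^2$ and $\sigma_0=s^2$.

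The module $U_j=\mathcal Ah_j$ lies in some $L(Q_j)\otimes\mathcal A$ and has dimension at most $1$. From $\sigma\le s^2$ we get

$$\dim U\ge K-s^2,\qquad\dim U_j\ge1-s^2,\qquad\operatorname{tr}((1-\Pi_V)\Pi)\le s^2.$$

Let $U'\subset U$ be spanned by the eigenvectors of $\Pi(1-\Pi_V)\Pi|_U$ with eigenvalue at most $s$. It is a submodule of codimension at most $s$ in $U$, and $\operatorname{dist}(h,V\otimes\mathcal A)^2\le s|h|^2$ for $h\in U'$.

Since $1-s^2>s$, each $U_j$ contains a non-zero vector of $U'$. Expand this vector in an orthonormal basis of $\mathcal A$. At least one component verifies the hypothesis of Lemma 6 for $Q_j$. Let $c$ be the resulting map, and put

$$W_i=U'\cap\sum_{c(j)=i}U_j,\qquad W=\sum_iW_i.$$

Then $\sum\dim W_i\ge\dim U-Ks$. Let $Z_i$ be the orthogonal projection of $W_i$ into $V_i\otimes\mathcal A$.

If $g_i\in W_i$ projects to $v_i$, summing (4) over components gives $|g_i-v_i|\le2\epsilon|g_i|\le4\epsilon|v_i|$. Hence

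$$\Big|\sum g_i-\sum v_i\Big|\le4\epsilon\kappa\Big|\sum v_i\Big|.$$

It follows that $\dim W=\dim Z=\sum\dim W_i$ and $\|(1-\Pi_W)\Pi_Z\|\le4\epsilon\kappa$. Consequently

$$\|\Pi-\Pi_Z\|_2\le\|\Pi-\Pi_W\|_2+\|\Pi_W-\Pi_Z\|_2\le\sqrt{Ks}+4\epsilon\kappa\sqrt{2K}.$$

This is at most $\zeta$ for a computably small $\epsilon$. ∎

### 3.4 The Simulation Result

**Theorem 1** *From a cost $\phi$ of type $(K,d)$ with $d\ge2$, and $\eta>0$, one can compute a training set $\mathcal T$ and a number $E_0$ such that the following hold over every algebra $\mathcal A$.*

*(i) If a network with $K$ hidden neurons has error $E$, there are projections $P_j$ onto submodules of $\mathcal A^d$ with*

$$\operatorname{tr}P\ge K-\eta,\qquad\phi(P)\le2E-E_0+\eta.$$

*(ii) Let $u_j\in\mathcal A^d$ satisfy $\dim\mathcal Au_j=\dim\mathcal A$, and let $P_j$ project onto $\mathcal Au_j$. With the best output weights, the relaxed neurons $h_j=\sum_iu_{ji}z_{ji}/(1+r_j)$ have $2E-E_0\le\phi(P)+\eta$.*

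**Proof:** Take $H,S_0,\rho$ from Lemma 3 with accuracy $\eta/3$.

We first choose the inputs. The image of the map (5) contains a neighbourhood of $0$. So for small $b>0$ there are $N$ points that it sends to the rows of $bS_0$. Form $X$ by adding to $X_0$, for each of these points, $M$ new rational points within distance $1/M$ of it. As $M\to\infty$,

$$S=\big(J^{\mathsf T}J/(Mb^2)\big)^{1/2}\longrightarrow S_0.$$

Fix $M$ with $\|S-S_0\|\le\rho$. Then $J=b\sqrt M\,OS$, where $O^{\mathsf T}O=1$ and $OO^{\mathsf T}=\Pi_V$. In particular, $J$ is injective. For block diagonal $P$, the projection onto $J(\operatorname{ran}P)$ is $O\,S[P]\,O^{\mathsf T}$.

Choose $\zeta$, and then $\sigma_0$ as in Proposition 1, so that $\sqrt N\|H\|\zeta\le\eta/3$ and $\sigma_0+\zeta^2\le\eta$. Choose $\lambda\ge\|H\|$ with $\lambda\sigma_0\ge N\|H\|+|\phi(1)|$. Take as targets the columns of $O(\lambda-H)^{1/2}$, and put $E_0=\operatorname{Tr}(\lambda-H)-\lambda K$. By (2), with the best output weights,

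$$2E-E_0=\lambda\sigma+\operatorname{tr}(OHO^{\mathsf T}\Pi). \tag{6}$$

By (2) again, the targets can be rounded to rationals so that (6) holds to within $\eta/3$ for all $\mathcal A$ and $\Pi$.

In (ii) we have $\sigma=0$ and $\Pi=O\,S[P]\,O^{\mathsf T}$, so the claim follows from Lemma 3.

In (i) we may assume that the output weights are optimal. If $\sigma>\sigma_0$, the right side of (6) is at least $\phi(1)$, and $P=1$ will do. Otherwise take $Z$ from Proposition 1 and write $Z=J(\operatorname{ran}P)$. Then $\operatorname{tr}P\ge K-\sigma_0-\zeta^2$, and the right side of (6) is at least

$$\operatorname{tr}(H\,S[P])-\sqrt N\|H\|\zeta\ge\phi(P)-2\eta/3.\qquad∎$$

## 4 Undecidability Results

The halting problem is first expressed as a cost with many blocks. That cost is then compressed to three blocks, and Theorem 1 turns it into training data.

### 4.1 From Games to Costs

A *game* has $g$ questions, $k$ answers, a rational probability distribution $\mu$ on pairs of questions, and a set $B_{ij}$ of rejected answer pairs for each pair $(i,j)$ of questions. A *strategy* on $\mathcal E$ is a family of positive semidefinite operators $M^i_a$ with $\sum_aM_a^i=1$ for each $i$. Put

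$$\operatorname{loss}(M)=\sum_{i,j}\mu(i,j)\sum_{(a,b)\in B_{ij}}\operatorname{tr}(M^i_aM^j_b).$$

**Theorem 2** (Ji, Natarajan, Vidick, Wright & Yuen 2020) *From a Turing machine one can compute a game with the following property. If the machine halts, there are strategies consisting of projections with arbitrarily small loss. If it does not, every strategy has loss at least $1/2$.*

This is MIP\* = RE as recorded in (Goldbring & Hart 2020, Theorem 3.4): the synchronous value is $1$ in the first case, and the entangled value is at most $1/2$ in the second. The first statement takes the form above by (Kim, Paulsen & Schafhauser 2018, Theorem 3.6), after regarding complex spaces as real ones. The second applies because $\operatorname{tr}(M_a^iM_b^j)$ is a correlation obtained from a maximally entangled state.

Put $d=1+gk$. For $d$ projections $P_0,P^i_a$ on $\mathcal E$ define

$$\psi(P)=\operatorname{loss}(P)+\sum_i\Big\|\sum_aP^i_a-P_0\Big\|_2^2 .$$

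This is a linear combination of traces of single projections and of products of two. It is therefore a cost of type $(d,1)$. Let $\gamma=(20dk^2)^{-4}$.

**Lemma 7** *If the machine halts, $\psi$ takes arbitrarily small values with $\operatorname{tr}P=1$. If it does not, $\psi(P)\ge\gamma\operatorname{tr}P$ for all $P$.*

**Proof:** In the first case take a projective strategy of small loss on $\mathbb R^s$. Place it inside $\mathbb R^{(g+1)s}$, and let $P_0$ project onto $\mathbb R^s$.

In the second case suppose that $\psi(P)<\gamma\operatorname{tr}P$. Rescale the trace so that $\operatorname{tr}P=1$, and put $\beta=\gamma^{1/4}$. The operator $C_i=\sum_aP_a^i-P_0$ has $\|C_i\|_2\le\beta^2$, and its range projection has trace at most $1$. Hence $|\operatorname{tr}(RC_i)|\le\beta^2$ for every projection $R$. Taking $R=1$ and $R=1-P_0$ gives

$$\operatorname{tr}P^i_a\le\operatorname{tr}P_0+\beta^2,\qquad\|(1-P_0)P_a^i\|_2\le\beta.$$

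Thus $\hat P_a^i=P_0P^i_aP_0$ is within $2\beta$ of $P^i_a$ in $\|\cdot\|_2$. Also $\hat P^i=\sum_a\hat P^i_a$ is within $\beta^2$ of $P_0$.

Working on $\operatorname{ran}P_0$, put $G_i=\max(\hat P^i,1)^{-1/2}$, so that $\|1-G_i\|_2\le\beta^2/2$. Define $M^i_a=G_i\hat P^i_aG_i$, and add $\max(1-\hat P^i,0)$ to $M_1^i$. This is a strategy on $\operatorname{ran}P_0$, and $\|M_a^i-P_a^i\|_2\le2\beta+2\beta^2\le4\beta$.

All the $M_a^i$ and $P_a^i$ have $\|\cdot\|_2\le1$. So Theorem 2 gives

$$\tfrac12\operatorname{tr}P_0\le\operatorname{loss}(M)\le\gamma+8k^2\beta\le9k^2\beta .$$

Therefore $1=\operatorname{tr}P\le d(\operatorname{tr}P_0+\beta^2)\le19dk^2\beta=19/20$, a contradiction. ∎

### 4.2 Compression to Three Blocks

A subspace of $\mathbb R^d\otimes\mathcal E$ splits into $d$ blocks exactly when it is invariant under $\Lambda=\operatorname{diag}(1,\dots,d)$. Three projections suffice to test invariance.

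**Lemma 8** *Let $K\ge3$ and $\eta=\gamma/10$. One can compute a cost $\phi$ of type $(K,d)$ with the following properties. If the machine halts, there are projections $R_1=\dots=R_K$, each of trace $1$, with $\phi(R)\le2\eta$. If it does not, $\phi(R)\ge7\eta$ whenever $\operatorname{tr}R\ge K-\eta$.*

**Proof:** Apply Lemma 3 to $\psi$ and $\eta$, obtaining $d\times d$ matrices $H$ and $S=S_0$. Put $D=S\Lambda S^{-1}$ and

$$\phi(R)=\operatorname{tr}(HR_1)+\lambda\Gamma^2,\qquad\Gamma^2=\sum_{j<K}\|R_j-R_{j+1}\|_2^2+\|(1-R_3)DR_1\|_2^2,$$

with $\lambda>0$ to be chosen. Each summand of $\Gamma^2$ is a linear term minus a single term $\|R_jT'R_k\|_2^2$, and no pair $\{j,k\}$ occurs twice. So $\phi$ is a cost.

If the machine halts, take $P$ with $\operatorname{tr}P=1$ and $\psi(P)\le\eta$, and put $R_j=S[P]$. Then $\Gamma=0$ and $\phi(R)\le2\eta$.

Suppose that it does not halt. The implied constants below are computable from $H,S,d,K$ and do not depend on $\lambda$ or $\mathcal E$. We have $\|(1-R_1)DR_1\|_2=O(\Gamma)$. For $P'=S^{-1}[R_1]$,

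$$(1-P')\Lambda P'=(1-P')S^{-1}(1-R_1)DR_1SP'.$$

As $\Lambda$ is symmetric, it follows that $\|\Lambda P'-P'\Lambda\|_2=O(\Gamma)$. Block $(i,j)$ of this commutator is $(i-j)P'_{ij}$. So $P'$ is within $O(\Gamma)$ of its block diagonal part $P''$.

Let $P$ be the spectral projection of $P''$ for $(1/2,\infty)$. It is block diagonal, and it is a nearest projection to $P''$ in $\|\cdot\|_2$. Hence $\|P-P'\|_2=O(\Gamma)$, and (1) gives $\|S[P]-R_1\|_2=O(\Gamma)$. In particular, $\operatorname{tr}P\ge K^{-1}\operatorname{tr}R-O(\Gamma)\ge1-\eta-O(\Gamma)$.

Lemmas 3 and 7 now give a computable $c>0$ with

$$\phi(R)\ge\gamma(1-\eta)-\eta-c\Gamma+\lambda\Gamma^2 .$$

For $\lambda=c^2/(4\eta)$ this is at least $\gamma-3\eta=7\eta$. ∎

### 4.3 The Main Result

**Theorem 3** *Fix $K\ge3$. From a Turing machine one can compute a training set $\mathcal T$ and a rational number $t$ such that:*

*(i) if the machine halts, $E_{p,q}(K,\mathcal T)<t$ whenever $p+q$ is sufficiently large;*

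*(ii) if it does not halt, $E_{p,q}(K,\mathcal T)>t+1$ for all $p,q$.*

**Proof:** Apply Theorem 1 to $\phi$ and $\eta$ from Lemma 8. If the machine does not halt, Theorem 1(i) gives $2E-E_0\ge6\eta$ for every network over every algebra.

If it halts, the range of $R_1$ is an $n$-dimensional subspace of $\mathbb R^d\otimes\mathbb R^n$ for some $n$. Write a basis of it as the rows of an $n\times dn$ matrix, and regard this matrix as $u\in\mathcal A^d$ with $\mathcal A=\mathcal R(n)$. The module $\mathcal Au$ consists of the matrices whose rows lie in $\operatorname{ran}R_1$. It has dimension $n^2$, and its projection is a direct sum of $n$ copies of $R_1$, so the cost is unchanged. Theorem 1(ii), with every $u_j=u$, gives a relaxed network with $2E-E_0\le3\eta$.

Multiplying the targets by an integer $b$ multiplies all optimal errors by $b^2$. Choose $b$ with $b^2\eta\ge2$, and a rational $t$ with

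$$\tfrac12b^2(E_0+3\eta)<t<t+1<\tfrac12b^2(E_0+6\eta).$$

Then (ii) holds, and (i) follows from Lemma 2. ∎

**Corollary 1** *Fix $K\ge3$.*

*(a) Deciding from $(\mathcal T,t)$ whether some Clifford algebra reaches error below $t$ is complete for the recursively enumerable sets.*

*(b) No algorithm computes $E_\infty(K,\mathcal T)$ to within a fixed additive constant.*

*(c) No computable function of $\mathcal T$ bounds the least $p+q$ with $E_{p,q}\le E_\infty+1$. In particular, no algorithm selects such an algebra.*

**Proof:** Each $E_{p,q}$ is computable, so the problem in (a) is recursively enumerable. Theorem 3 gives hardness. It also gives (b), after scaling the targets. Given a bound as in (c), one could decide halting by testing $E_{p,q}<t+1$ for finitely many signatures. ∎

### 4.4 Other Activations and Computable Cases

The particular activation was needed only to keep the neurons apart and to realise them. If the connections keep them apart, little needs to be assumed about it.

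**Theorem 4** *On each Clifford algebra choose any activation whose range contains a neighbourhood of $0$, for example componentwise $\tanh$. Theorem 3 holds for networks whose inputs are divided into $K$ groups, with hidden neuron $j$ connected only to group $j$.*

**Proof:** In Theorem 1, encode the finitely many values of $z_j$ on $X$ by distinct standard basis vectors, and use this code as group $j$. Let $L_j\subset\mathbb R^X$ consist of the functions of $z_j$ alone. Neuron $j$ produces a vector in $L_j\otimes\mathcal A$, and it can produce any such vector up to a positive real factor.

We have $L_j\cap V=V_j$. Indeed, if $\sum\lambda_i/(1+r_i)$ depends only on $z_j$, then each term with $i\ne j$ is constant on $X_0$. Comparing $z_i$ with $2z_i$ for $z_i\in\{1,2\}^d$ gives $\lambda_i=0$. By linear algebra, (4) therefore holds on $L_j$ with $i=j$ and a computable $\delta$. This replaces Lemma 6 in the proof of Proposition 1.

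In place of Lemma 2, apply the map $a\mapsto\operatorname{diag}(a,\dots,a,0)$ from $\mathcal R(n)$ to $\mathcal R(2^s)$ to the hidden vectors and output weights, using as many copies as fit. The resulting vectors can be realised up to real factors in every sufficiently large Clifford algebra. The change in error tends to zero as $s\to\infty$. The remaining steps are unchanged. ∎

We now return to fully connected networks with activation $a/(1+|a|)$.

**Proposition 2** *If $K=1$ or $m=1$, then $E_\infty(K,\mathcal T)$ is an algebraic number computable from $K$ and $\mathcal T$.*

**Proof:** Let $e$ be the infimum of the error over relaxed networks over $\mathbb R$. It can be computed by Tarski's procedure, and $E_\infty\le e$ by Lemma 2.

If $m=1$, the scalar part of any network is a real relaxed network with no greater error. If $K=1$, then $\Pi$ has trace at most $1$ and range in some $L(Q)\otimes\mathcal A$. So $\operatorname{tr}(Y\Pi)$ is at most the maximum of $h^{\mathsf T}Yh$ over unit vectors $h\in L(Q)$, and (2) applies. In both cases $E_\infty\ge e$. ∎

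## 5 Comparing the Algebras

Although the best algebra for given data cannot be found, one can say exactly when an algebra is never worse than a given simple one.

**Theorem 5** *Let $\mathcal B$ be a simple Clifford algebra with $n$ generators, and let $\mathcal A$ be any Clifford algebra. Then $E_{\mathcal A}(K,\mathcal T)\le E_{\mathcal B}(K,\mathcal T)$ for all $K$ and $\mathcal T$ if and only if $\mathcal B$ embeds in $\mathcal A$. Moreover, for some $K\le(n+1)^2$ there is one training set on which $\mathcal B$ has strictly smaller error than every Clifford algebra in which it does not embed.*

**Proof:** An embedding gives the inequality by Lemma 1. For the rest we may assume $n\ge1$. Put $e_0=1$ and $d=n+1$. Let $T_2,\dots,T_K$ be a rational basis of the proper subspace of $d\times d$ matrices $T$ with $\sum_{i,k}T_{ik}e_ie_k^*=0$. Consider the cost

$$\phi(P)=\sum_{j=2}^K\Big(\|P_1-P_j\|_2^2+\|P_1T_jP_j\|_2^2\Big).$$

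For $u\in\mathcal A^d$ and $a,b\in\mathcal A$ we have

$$\langle au,T(bu)\rangle=\tau\Big(a\sum_{i,k}T_{ik}u_iu_k^*\,b^*\Big). \tag{7}$$

So over $\mathcal B$ the cost vanishes when each $P_j$ projects onto $\mathcal B(e_0,\dots,e_n)$. The $e_i$ are orthonormal, so the corresponding neurons in Theorem 1(ii) are ordinary neurons.

Conversely, suppose that over $\mathcal A$ there are projections onto submodules with $\phi(P)=0$ and $\operatorname{tr}P\ge K$. They have a common range $W$, with $\dim W\ge\dim\mathcal A$. For some simple summand $\mathcal A_0$ we then have $\dim\mathcal A_0W\ge\dim\mathcal A_0$. Thus $\mathcal A_0W$ contains a free $\mathcal A_0$-module of rank one, with generator $u$.

By (7), the products $u_iu_k^*$ satisfy every linear relation of the $e_ie_k^*$. With $s_i=e_i^2=\pm1$, these include

$$u_iu_i^*=u_0u_0^*,\qquad u_0u_i^*=s_iu_iu_0^*,\qquad s_ku_iu_k^*+s_iu_ku_i^*=0\quad(1\le i<k).$$

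If $a\in\mathcal A_0$ and $au_0=0$, the first relation gives $au=0$, so $a=0$. Hence $u_0$ is invertible in $\mathcal A_0$, and we may replace $u$ by $u_0^{-1}u$. The relations then say that $u_1,\dots,u_n$ anticommute and that $u_i^2=s_i$ in $\mathcal A_0$. As $\mathcal B$ is simple, it embeds in $\mathcal A_0$, and hence diagonally in $\mathcal A$.

Only finitely many Clifford algebras fail to contain $\mathcal B$, by Section 2.1. By compactness there is $\eta>0$ such that, over each of them, $\phi(P)\ge3\eta$ for all submodule projections with $\operatorname{tr}P\ge K-\eta$. The training set of Theorem 1 then gives $2E_{\mathcal A}-E_0\ge2\eta$ for each such $\mathcal A$, while $2E_{\mathcal B}-E_0\le\eta$. ∎

For example, $\mathcal R_{s,s}$ and $\mathcal R_{s-1,s+1}$ are simple, non-isomorphic and of equal dimension for every $s\ge1$. So each beats the other on some real data, with the same architecture and the same number of real parameters.

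## 6 Conclusion and related work

The periodicity of Clifford algebras does not carry over to the networks built on them. Every Clifford algebra is strictly beaten by a larger one on some real data at some width. With three hidden neurons, there is no computable limit on how large an algebra may be needed.

These are worst-case statements. The numbers of inputs and outputs grow with the machine, and the gap in Theorem 3 is additive and may be a very small fraction of the total error. Exact interpolation, output thresholds and the case $K=2$ are not treated.

Earlier theory has dealt largely with density, for Clifford networks (Pearson 2003, Buchholz & Sommer 2008), complex networks (Voigtlaender 2020) and general algebras (Valle, Vital & Vieira 2024). A recent survey (Zhong, Fong, Wang & Allen-Blanchette 2026) describes the choice of algebra as a major design decision with no agreed procedure, and offers guidance based on the geometry of the task.

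Over the reals, training is NP-complete for a three-node threshold network (Blum & Rivest 1992). It is $\exists\mathbb R$-complete for linear and ReLU networks (Abrahamsen, Kleist & Miltzow 2021, Bertschinger et al. 2022), and undecidable with a sine activation (Hankala, Hannula, Kontinen & Virtema 2023). In Theorem 3, by contrast, training over each algebra is decidable, and undecidability comes entirely from the choice of algebra.

The closest mathematical precedent is (Goldbring & Hart 2020), which deduces from MIP\* = RE that no computable matrix size suffices to approximate general non-commutative moments. Encoding games by traces of projections, and rounding approximate measurements, are standard in that literature. Eliminating the output weights as in (2) is the variable projection method of Golub & Pereyra (1973). The contribution here is to realise such problems by a fixed number of fully connected neurons, using only real data and with no constraint on the weights.
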